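# Triply Huge Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the huge $3$-way table problem, one side of an $l\times m\times n$ integer table with given line-sums is encoded in binary, and a solution is presented by listing its few distinct layers. We ask whether an optimal table can still be written down when *all three* sides are encoded in binary. The layers may then be exponentially large and all distinct. We show that it can. If the numbers of row and column types are fixed and the number of layer types is variable, a deterministic polynomial time algorithm constructs an optimal table and computes any requested entry of it. With two variable numbers of types the problem is NP-hard. The proof goes through an explicit version of Hilton's amalgamation theorem. In particular, every outline with a fixed number of row and column classes comes from a Latin square whose entries are computable in time polynomial in the length of the outline.

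## 1 Introduction

We study the problem of finding a cheapest $3$-way table with prescribed line-sums,
$$\min\Big\{wx\ :\ x\in\mathbb Z_+^{l\times m\times n},\ \sum_i x_{ijk}=e_{jk},\ \sum_j x_{ijk}=f_{ik},\ \sum_k x_{ijk}=g_{ij}\Big\}.$$
Even feasibility is NP-complete for $l=3$ [5], whereas $n$-fold integer programming solves the problem in polynomial time for fixed $l,m$ [4]. In the *huge* version, introduced by Onn [11], the side $n$ is given in binary and the layers come in $t$ types. Onn and Sarrabezolles [13] solved this version for variable $t$. It was later shown to be fixed-parameter tractable [12], and huge $n$-fold programs can now be solved without total unimodularity [10]. These algorithms treat one huge side, and they output a short list of layers with multiplicities.

Call the problem *triply huge* if the rows come in $p$ types with multiplicities $l_a$, the columns in $q$ types with multiplicities $m_b$, and the layers in $t$ types with multiplicities $n_c$. Line-sums and costs depend only on types, and all multiplicities, line-sums and costs are given in binary. Listing layers is now impossible. For instance, if $l=m=n$ and all line-sums are $1$, then a table is a Latin square, and its $n$ layers are distinct. So we ask: *can an optimal triply huge table be written down at all?*

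Say that an algorithm *constructs a table explicitly* if, after polynomial time preprocessing, it deterministically answers two kinds of queries about that table.

- Given $i,j,k$, it returns $x_{ijk}$ in polynomial time.
- Given a line, it lists the nonzero entries on that line, in time polynomial in the input length and the value of the line-sum.

In particular, the table is computed by a Boolean circuit of polynomial size.

**Theorem 1.1.** *For fixed $p,q$ and variable $t$, we can in polynomial time either assert that the triply huge table problem is infeasible, or explicitly construct an optimal table.*

The huge problem of [13] is the case where all $l_a$ and $m_b$ equal $1$. By [5], fixing only one of $p,q,t$ is not enough unless P $=$ NP.

The optimal *value* is readily obtained from known results. Summing a table over each triple of types gives an *outline*, that is, an array $y\in\mathbb Z_+^{p\times q\times t}$ with
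$$\sum_a y_{abc}=e_{bc}m_bn_c,\qquad \sum_b y_{abc}=f_{ac}l_an_c,\qquad \sum_c y_{abc}=g_{ab}l_am_b .$$
The cost of a table depends only on its outline, and [4] gives the following.

**Proposition 1.2.** *For fixed $p,q$, we can in polynomial time find a cheapest outline or assert that there is none.*

Conversely, every outline comes from a table. For Latin squares this is Hilton's theorem [8]. In general it follows by applying the decomposition lemma of [13] in each of the three directions. But the second and third applications involve exponentially large systems, so this argument gives no efficient access to the table. Our contribution is to provide such access.

**Theorem 1.3.** *For fixed $p,q$ and variable $t$, given any outline $y$, we can explicitly construct a table with outline $y$.*

The proof borrows two ideas from design theory. Most of the table is given by a formula, a simple form of the block spreading of Wilson [15] and Blanchard [3]. Part of this formula is left flexible and corrects the errors caused by the rest, as in the absorption method, see [9]. Here the correction must be computable locally, and must work for outlines whose entries have arbitrary and widely different magnitudes.

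In Section 2 we bring the outline to a normal form. In Section 3 we describe the formula. In Section 4 we place what the formula leaves over, and in Section 5 we make the correction. In Section 6 we prove the theorems and turn to Latin squares.

## 2 Outlines

From now on $p,q$ are fixed. We treat the three *directions*, rows, columns and layers, symmetrically. Thus $a,b,c$ denote types of the three directions in any order, $|a|$ is the multiplicity of $a$, and $g_{ab}$ is the sum of a line whose two fixed indices have types $a,b$. The outline equations read $\sum_c y_{abc}=g_{ab}|a||b|$.

We begin with a known form of unimodular decomposition, see [2, 12, 13]. We write $z(F)$ for $\sum_{s\in F}z_s$.

**Lemma 2.1.** *Let $z\in\mathbb Z_+^S$, let $\mathcal F$ be a union of two laminar families on $S$, and let $n\geq1$ be given in binary. In polynomial time we can write $z=z^1+\dots+z^n$ with $z^i\in\mathbb Z_+^S$, listing the distinct summands with multiplicities, so that $z^i(F)$ is the floor or ceiling of $z(F)/n$ whenever $F\in\mathcal F$ or $|F|=1$.*

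*Proof.* Add the singletons to $\mathcal F$. If all means $z(F)/n$ are integers, take $n$ copies of $z/n$.

Otherwise, the rounding constraints are totally unimodular [14, Theorem 41.11] and are satisfied by $z/n$, so we can find an integer solution $x$. For each $F$ with fractional mean let $r_F=z(F)\bmod n$. Put $k_F=r_F$ if $x(F)$ is the ceiling, and $k_F=n-r_F$ if it is the floor. Remove $\min k_F$ copies of $x$. All means stay within their rounding intervals, and at least one more becomes an integer. So we finish within $|\mathcal F|+1$ rounds. ∎

Apply the lemma to the matrix $(y_{abc})_{b,c}$, its rows and columns, and $n=|a|$. Every summand has margins exactly $g_{ab}|b|$ and $g_{ac}|c|$. By grouping summands, we can *split* $a$ into types of any prescribed multiplicities and obtain a finer outline. A table for the finer outline also has the original one.

We will split types into parts of coprime sizes using the next lemma.

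**Lemma 2.2.** *There is an absolute integer $\gamma\ge1$ with the following property. Let $\pi,\pi'$ be distinct odd primes, let $N$ be coprime to $\pi\pi'$ with at most $k\geq2$ prime factors, and let $S>\pi\pi'k^\gamma$ be even. Then $S=\pi s+\pi's'$ with $s,s'$ positive and coprime to $N$, and such $s,s'$ are found in $k^\gamma$ trials.*

*Proof.* The equation has positive solutions $s=s_0+\pi'j$, $s'=s_0'-\pi j$ for $0\le j<k^\gamma$, where $1\le s_0\le\pi'$. Each prime factor of $N$ excludes at most two residue classes of $j$. The prime $2$ excludes at most one, since $S$ is even.

Brun's sieve [7, Chapter 2] gives absolute constants $c_0>0$ and $c_1\geq1$ such that the following holds for $z\ge2$. If at most one class modulo $2$, and at most two classes modulo each odd prime up to $z$, are removed from $z^{c_1}$ consecutive integers, then at least $c_0z^{c_1}/\log^2z$ integers remain. The prime factors of $N$ above $z$ remove at most $4kz^{c_1-1}$ more. So some $j$ survives when $z$ is a sufficiently large fixed power of $k$. ∎

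Let $E$ be the least integer with $2^E\ge\max(l,m,n)^2$. Put $Z=100+2(p+q+t+E)$, let $\mu$ be the least power of $3$ with $\mu\ge Z^7$, and put
$$\lambda=\mu^3,\qquad W=2\mu^2,\qquad Q=(E+1)^2\le Z^2/4,\qquad H=6Q .$$
The values of all these numbers are polynomial in the input length.

**Lemma 2.3.** *In proving Theorem 1.3 we may assume that every type $a$ is either* single, *with $|a|=1$, or* big, *with $|a|=\lambda^2s_a$, and that the following hold for some polynomially bounded integer $D$.*

1. *There are polynomially many types, and fewer than $Z$ are big.*
2. *Each $s_a$ is coprime to $\lambda$, and to $s_b$ for every big type $b$ of another direction.*
3. *Each $s_a$ has a divisor $\pi_a$ which divides $D$ and satisfies $\pi_a\ge3\lambda^4T$, where $T$ is the number of types in either of the other directions.*
4. *$y_{abc}<|a||b||c|$ for all $a,b,c$.*

*Proof.* Among the disjoint intervals $(A,A^{16}]$ with $A=(\lambda^5Z^{2\gamma})^{16^i}$ and $0\le i\le p+q$, one contains no row or column multiplicity. Fix this $A$, which is polynomially bounded. Assign two primes from $(A^2,4A^2)$ to the layers. Choose four primes in $(A^7,16A^7)$, and assign two to the rows and two to the columns. Let $D$ be the product of the six primes.

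Split into single types all row and column types of multiplicity at most $A$, and all layer types of multiplicity at most $A^6$. Treat the remaining types in the order rows, columns, layers. From each, split off fewer than $2\lambda^2$ single types, leaving multiplicity $\lambda^2S$ with $S$ even. Let $\pi,\pi'$ be the primes of its direction. Let $N$ be the product of $3$, the other four primes, and the numbers $s_b$ already chosen in other directions. Then $N$ is coprime to $\pi\pi'$ and has at most $Z^2$ prime factors, and $S>\pi\pi'Z^{2\gamma}$. So Lemma 2.2 splits the type into two big types, of multiplicities $\lambda^2\pi s$ and $\lambda^2\pi's'$.

There are now at most $ZA$ row types, $ZA$ column types and $ZA^6$ layer types. As $A\geq 3\lambda^4Z$, properties 1–3 follow.

Finally, set aside the constant $\lfloor y_{abc}/(|a||b||c|)\rfloor$ for every entry of types $a,b,c$. What remains is an outline for reduced nonnegative integer line-sums, and it satisfies property 4. The constants are easily added back when answering either kind of query. ∎

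## 3 Bundles

Think of $y_{abc}$ as a number of *tokens* in the *block* $(a,b,c)$. We must give each token an index of each of its three types, and then $x_{ijk}$ is the number of tokens at $(i,j,k)$. For single types there is no choice. Order the big types by nondecreasing $s_a$.

Write an index of a big type $a$ as a *group* $I\in\mathbb Z_{s_a}$ together with two *digits* in $\mathbb Z_\lambda$, one facing each of the other two directions. A *face* is a pair $(a,b)$ of big types of different directions, with $a$ before $b$ and $g_{ab}>0$. Its *positions* are the pairs of indices, and its *cells* are the pairs of groups.

For a position $(i,j)$, let $u$ be the digit of $i$ facing the direction of $b$, and $u'$ the digit of $j$ facing the direction of $a$. *Lane* $\sigma$ of a cell consists of its $\lambda^3$ positions with $u'-u=\sigma$. Lanes can be prescribed independently in three faces:

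$(*)$ *Given a group in each direction and a lane in each of the three resulting cells, exactly $\lambda^3$ triples of indices have all three of their pairs in these lanes. These triples cover each position of each of the three lanes once.*

Indeed, each lane relates two of the six digits, and the three relations involve disjoint pairs of digits.

**Sources.** Divide the $g_{ab}\lambda^4s_as_b$ tokens of a face $(a,b)$ into at most $Z$ *sources*. Each block $(a,b,c)$ with $c$ big is a source, and all blocks with $c$ single together form one more. Fix a largest source and call it the *main source*.

The face is *thin* if its main source is a block with $c$ big and $y_{abc}\le\lambda^4s_c$. This block is then the *filler* of the face. In this case $s_c\ge s_as_b/Z>s_b$, so $c$ is the last of the three types. All other faces are *thick*.

**Families.** In each block with at least two big types, form $H$ *families*, each consisting of $B=\lfloor y_{abc}/(H\lambda^3)\rfloor$ *bundles* of $\lambda^3$ tokens. Number the bundles of each family from $0$. There are two families for each pair of directions and each $(\rho,\kappa)\in\{1,2,4,\dots,2^E\}^2$. The first has *offset* $0$ in all directions. The second has offsets $\rho,\kappa$ in the two directions of the pair, and $0$ in the third.

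Go through the big types $d$ of the block in order. Starting from $B$, round the current number down to a multiple of $s_d$ and call the result $B_d$. As an exception, put $B_c=0$ for the last type $c$ of a filler. The first $B_d$ bundles of each family are *bound at $d$*. All other tokens of the block are *loose at $d$*. In a block with only one big type, all tokens are loose at that type. A bundle bound at all big types of its block is *complete*.

A bundle bound at $d$ is bound at all earlier types of its block. Also, in a block with at least two big types,
$$\text{at most }\lambda^4s_d\text{ tokens are loose at }d. \tag{1}$$
For the last type of a filler this holds by definition. Otherwise the rounding leaves at most $3H\lambda^3s_d\le\lambda^4s_d/2$ loose tokens.

For each face $(a,b)$, order the blocks with single third type, and increase the bundle numbers in each of them by the sum of $B_b$ over the preceding ones. Now, for every source and family, the bundles bound at $b$ have consecutive numbers starting from $0$. So do the complete bundles.

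A bundle with number $\nu$ which is bound at $d$ is sent to the group $\nu+o\bmod s_d$, where $o$ is its offset in that direction. It will account for $\lambda$ tokens at each index of this group. Since $s_d$ divides $B_d$, the bound tokens of each block are spread equally over the indices of $d$.

**Roles in a face.** In a face $(a,b)$, the tokens loose at $b$ are called *holes*. Every other token of the face belongs to a bundle which has been sent to a cell. The *load* of a cell is the number of these bundles in it.

Some of these bundles are *flexible* in the face. In a thin face they are those of the filler. In a thick face they are the complete bundles of the main source in the $2Q$ families for this pair of directions. The other bundles in the cells are *rigid* in the face.

**Lemma 3.1.** *Let $(a,b)$ be a face and $g=g_{ab}$.*

1. *The load of each cell differs from $g\lambda$ by at most $2Z^3$.*
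2. *If the face is thick, each family of the main source has at least $Ws_as_b$ complete bundles.*
3. *Each cell has at most $g\lambda(1-\frac1{7Z})$ rigid bundles.*

*Moreover, no bundle is flexible in two faces.*

*Proof.* By (1) and Lemma 2.3 there are at most $T\lambda^4s_b\le s_as_b$ holes. So the mean load is within $1$ of $g\lambda$. As $s_a,s_b$ are coprime, consecutively numbered bundles pass cyclically through all cells. Hence each source and family contributes to each load within $1$ of its mean contribution. Since $ZH+1\le2Z^3$, part 1 follows.

Suppose the face is thick. If the main source is a block of three big types, with last type $d$, then $y_{abc}>\lambda^4s_d$. This holds by definition if $d=c$, and follows from $s_a>Z$ if $d=b$. So this block is not a filler of any face, and at least half of its tokens are in complete bundles. If the main source consists of the blocks with single third type, the last conclusion follows from the bound on holes. So in both cases each family has at least $g\lambda s_as_b/(2ZH)\ge Ws_as_b$ complete bundles. This proves part 2.

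It also shows that each cell of a thick face has at least $g\lambda/(6Z)-2Q$ flexible bundles. Each cell of a thin face has at least $g\lambda/Z-1-H$. Together with part 1 and $\lambda\ge Z^{21}$, this gives part 3.

Finally, a filler is flexible only in the face of its first two types. Any other bundle can be flexible only for the pair of directions of its family. ∎

In a thick face $(a,b)$, for each $(\rho,\kappa)$ and each $\nu<Ws_as_b$, call the flexible bundles numbered $\nu$ in the two corresponding families *twins*. Here $\rho$ denotes the offset at $a$ and $\kappa$ the offset at $b$. Twins belong to the same block.

If the third type $c$ of this block is big, the twins have the same group at $c$, and they are rigid in the other two faces. Say that their lanes in these faces are *matched* if the following holds. For each index $k$ of their common group, the digit that the lane prescribes for an index of $a$ paired with $k$ is larger by $\rho$ for the second twin than for the first, and likewise by $\kappa$ for $b$. In each of the two faces this just fixes the difference of the two lanes. The difference is plus or minus a power of $2$, so it is nonzero modulo $\lambda$.

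## 4 Holes

We now place all tokens outside complete bundles. There may be exponentially many, so we store them as follows.

Let $\theta$ add $D$ to the group of every big index, keeping the digits, and let it fix single indices. On the tuples of indices of given types from different directions, $\theta$ has at most $\lambda^6D$ cycles, with coordinates given by the Chinese remainder theorem. A *run* is a multiset $\{x,\theta x,\dots,\theta^{k-1}x\}$, stored as $x$ and $k$. It may wind around its cycle many times. We use two simple facts.

- A nonnegative integer function $\phi$ with *variation* $V=\sum_x|\phi(\theta x)-\phi(x)|$ is a sum of at most $V+\lambda^6D$ runs. Take one run for its minimum on each cycle, and then the intervals of its higher level sets. These runs are computable from the list of its constant stretches.
- Two multisets of equal size, given by $r$ and $r'$ runs on tuples from disjoint sets of directions, can be paired off in order. The pairs form at most $r+r'$ runs.

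**Lemma 4.1.** *In polynomial time we can place all tokens outside complete bundles, as polynomially many runs. We can also assign a lane to every rigid bundle in every face, computable on request in polynomial time, so that twins are matched and the following hold.*

1. *For any types $a,b$ of different directions, each index of $b$ has $g_{ab}|a|$ tokens of the blocks containing $a,b$. Here a complete bundle counts as $\lambda$ tokens at each index of its groups.*
2. *In a thin face, the placed tokens and the lanes of complete bundles cover each position exactly $g_{ab}$ times.*
3. *In a thick face, each cell has at most one hole, and the tokens of each incomplete rigid bundle fill its lane. The holes and the lanes of rigid bundles cover each position at most $g_{ab}$ times. No rigid bundle uses lanes $0,\dots,4QW-1$.*

*Proof.* We process the big types in order. On reaching $b$, every token loose at $b$ will have its indices of all earlier types. We then perform three steps.

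*Step 1: indices of type $b$.* Define the *kind* of a token loose at $b$ to consist of its block and, for each earlier big type $a$ of that block, the residue of its group modulo $\pi_a$. There are polynomially many kinds. Since $\pi_a$ divides $D$ and $s_a$, the kind is constant along a run.

For each of the other two directions, form a laminar family on the kinds. It has one set for each type $a$ of that direction, and, if $a$ is big and earlier than $b$, one subset for each residue modulo $\pi_a$.

We claim that each residue subset contains at most $s_b$ tokens. By (1), at most $T\lambda^4s_a$ tokens of the face $(a,b)$ are loose at $a$, and Step 1 for $a$ spread them equally over the groups of $a$. In each block, the tokens bound at $a$ but loose at $b$ form $H$ intervals of bundles. By (1), at most $\lambda^4s_b/\pi_a+H\lambda^3\le2\lambda^4s_b/\pi_a$ of them have any given residue. Step 3 below preserves the number of filler tokens at each index, and so does not affect the total. The total is therefore at most $3T\lambda^4s_b/\pi_a\le s_b$, as claimed.

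By Lemma 2.1, split the vector counting the kinds into $s_b$ summands, one for each group of $b$. Give equal summands to groups that are consecutive along the cycles of $\theta$. Split each distinct summand again into $\lambda^2$ summands, one for each pair of digits. For each kind we get a multiset of indices of polynomial variation, and we pair it off with the tokens of that kind.

By the claim, each cell of each face $(a,b)$ receives at most one hole. For every type $a$, the number of tokens with types $a,b$ that are loose at $b$ is divisible by $|b|$. So these tokens are spread equally, which gives part 1 for $b$. For single $b$, part 1 is an outline equation.

If a bundle is bound at $b$ and at no other type, we now give $\lambda$ of its tokens to each index of its group.

*Step 2: lanes.* Consider each face $(a,b)$ and put $g=g_{ab}$. Reserve lanes $0,\dots,4QW-1$ and leave them unused.

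First treat the twins of other faces that are rigid in this one. They come from at most $2QZ$ pairs of families. Suppose such a pair belongs to the face on $a$ and $c$; the case of $b$ and $c$ is the same. Then
$$\lambda^4s_as_c/Z\le y_{abc}\le g\lambda^4s_as_b .$$
So its $Ws_as_c$ twin numbers can be cut into at most $2WZ$ intervals of length at most $\lceil g/2\rceil s_as_b$. Within one interval, each of the two families visits each cell at most $\lceil g/2\rceil$ times.

For each interval reserve three pairs of lanes with the required difference, all reserved lanes being distinct. The total number reserved is at most
$$4QW+24QWZ^2\le7WZ^4\le14\lambda/Z^3,$$
so the pairs can be chosen greedily. If $g\ge2$, all twins of the interval use its first pair. As $\lceil g/2\rceil\le g-1$, this leaves room for a hole. If $g=1$, two twins use the first pair for which neither twin's lane contains the hole of its cell. The two holes rule out at most two of the three pairs.

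Next treat the other rigid bundles of a cell. List them by block, family and number. List the unreserved lanes in order, each $g$ times, and omit one copy of the lane of the hole if it occurs. The second list has length at least $g\lambda(1-14/Z^3)-1$. By Lemma 3.1 it is long enough, so we assign lanes in order.

The holes and lanes now cover each position at most $g$ times. The rank of a bundle in its list, and hence its lane, is computed by Chinese remaindering. For each incomplete rigid bundle, put one of its tokens on each position of its lane.

*Step 3: fillers.* If $(a,b)$ is thin, discard the indices given so far to the tokens of its filler. On each position, put as many filler tokens as are needed to bring its cover to $g$. By part 1, each index of $a$ or $b$ receives exactly the number of filler tokens previously counted there. So part 1 is preserved and part 2 holds. These tokens are all loose at their last type, and they receive that index when it is processed.

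*Running time.* Suppose $r$ runs enter the processing of $b$. Step 1 adds polynomially many runs.

For Step 2, cut the families of all blocks into polynomially many intervals, separating the twin intervals, the other complete bundles, and the incomplete bundles. The number of bundles of one interval in a cell takes at most two consecutive values, and it changes at most $2D$ times along the cycles of $\theta$ on cells.

The cover of a position by one interval depends only on the lane of the position, on these numbers, and on the lanes of the holes in its cell and in one fixed translate of that cell. So it changes at most $\mathrm{poly}\cdot(r+1)$ times along the cycles, at places we can list. Each change is polynomially bounded. For twins it is at most $1$. For other bundles, the endpoints of the relevant stretches of the two lists move by at most the number of intervals. So all multisets produced in Steps 2 and 3 have variation at most $\mathrm{poly}\cdot(r+1)$.

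Thus processing a type multiplies the number of runs by at most a fixed polynomial. Runs pass only from a type to a later type of a different direction. A chain of such steps never has two layer types in succession, and there are at most $2(p+q)$ big row and column types. So a chain has at most $4(p+q)+1$ types, and the total number of runs is polynomial. ∎

## 5 Windows

It remains to complete the thick faces. Fix a thick face $(a,b)$, put $g=g_{ab}$, and call the indices of $a$ and $b$ rows and columns.

The $\lambda$ rows with a given group $I$ and a given digit $v$ facing the third direction form a *strip*. Name it by the $R\in\mathbb Z_{\lambda s_a}$ with $R\equiv I\pmod{s_a}$ and $R\equiv v\pmod\lambda$. Number its rows $i=\lambda R+u\in\mathbb Z_{|a|}$, where $0\le u<\lambda$ is the other digit. Define column strips $S$ and numbers $j=\lambda S+u'$ likewise.

A *tile* is a product $R\times S$ of strips. It meets each lane of its cell in a perfect matching. For $\rho,\kappa\in\{1,2,4,\dots,2^E\}$, the *window* $(R,S,\rho,\kappa)$ consists of the four tiles on the strips $R,R+\rho$ and $S,S+\kappa$. Each tile lies in $4Q$ windows.

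The first lemma distributes an error over the windows so that each receives only a little.

**Lemma 5.1.** *Let $\phi$ be an integer function on the positions with zero row and column sums, given as a signed sum of polynomially many runs. Suppose $|\phi|$ sums to at most $3Z^3$ on any $\lambda$ cyclically consecutive positions of a row or column. Then $\phi=\sum_\omega\psi_\omega$, summed over the windows, where:*

1. *$\psi_\omega$ is an integer function supported on $\omega$, with zero row and column sums;*
2. *its row and column sums within each tile are at most $26Z^5$ in absolute value;*
3. *$\psi_\omega$ is computable from $\omega$ in polynomial time.*

*Proof.* Identify $\phi$ with $\sum\phi(i,j)X^iY^j$, where $X^{|a|}=Y^{|b|}=1$. Let
$$\mathcal D=\{1,3,9,\dots,\lambda,2\lambda,4\lambda,\dots,2^E\lambda\},$$
so $|\mathcal D|\le Z$. The averages $\beta_d=(1+X+\dots+X^{d-1})/d$ satisfy
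$$\beta_d-\beta_{3d}=(1-X^d)\,\frac{(2+X^d)\beta_d}{3},\qquad \beta_d-\beta_{2d}=(1-X^d)\,\frac{\beta_d}{2}.$$
For $d^*=2^{E+1}\lambda$, the coefficients of $\beta_{d^*}-\beta_{|a|}$ sum to zero and have absolute value at most $1/d^*$. Taking partial sums writes this difference as $1-X$ times an element of $\ell_1$-norm at most $|a|^2/d^*\le1$. Telescoping, we get
$$1-\beta_{|a|}=\sum_{d\in\mathcal D}(1-X^d)\alpha_d,\qquad\|\alpha_d\|_1\le2 .$$
Define $\alpha'_d$ in the same way for $Y$, and put $\Delta_{dd'}=(1-X^d)(1-Y^{d'})$. Since $\phi$ has zero row and column sums,
$$\phi=\sum_{d,d'\in\mathcal D}\Delta_{dd'}\,\alpha_d\alpha'_{d'}\phi .$$

We now round. Let $\Phi(i,j)$ be the sum of $\phi$ over $[0,i]\times[0,j]$, so that $\phi=\Delta_{11}\Phi$. Put
$$\Psi_{dd'}=\alpha_d\alpha'_{d'}\Phi,\qquad h_{dd'}=\Delta_{11}\lfloor\Psi_{dd'}\rfloor=\alpha_d\alpha'_{d'}\phi-\Delta_{11}\{\Psi_{dd'}\},$$
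with integer and fractional parts taken entrywise. The last term telescopes along rows and columns. So the sum of $h_{dd'}$ over at most $\lambda$ consecutive positions of a row or column has absolute value at most $12Z^3+2$.

The integer function $\phi-\sum\Delta_{dd'}h_{dd'}$ equals $\Delta_{11}\Xi$, where $\Xi=\sum\Delta_{dd'}\{\Psi_{dd'}\}$ satisfies $|\Xi|\le2Z^2$. Hence
$$\Xi(i,j)-\Xi(i,0)-\Xi(0,j)+\Xi(0,0)$$
is an integer of absolute value at most $8Z^2$. Add it to $h_{11}(i,j)$. Now $\phi=\sum\Delta_{dd'}h_{dd'}$ exactly.

Assign the term $h_{dd'}(i,j)X^iY^j\Delta_{dd'}$ to the window $(R,S,\rho,\kappa)$ with $i\in R$, $j\in S$, $\rho=\max(1,d/\lambda)$ and $\kappa=\max(1,d'/\lambda)$. Let $\psi_\omega$ be the sum of the terms assigned to $\omega$. Part 1 is clear.

For part 2, consider one row within one tile. A term whose columns $j,j+d'$ lie in the same strip contributes zero to its sum. For given $d,d'$, the other contributing terms have one of at most two values of $i$, and $j$ ranges over an interval of length $\min(d',\lambda)$. For $h_{11}$ this interval is a single point. So the sum is at most $2Z^2(12Z^3+2+8Z^2)\le26Z^5$ in absolute value. Columns are symmetric.

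For part 3 we need polynomially many values $\Psi_{dd'}(i,j)$. The coefficient sequences of $\alpha_d$ and $\alpha'_{d'}$ are piecewise linear with a bounded number of pieces. One run contributes the sum of $\alpha_d(i')\alpha'_{d'}(j')$ over all $(i',j',\nu)$ for which its $\nu$-th element lies in
$$[0,(i-i')\bmod|a|]\times[0,(j-j')\bmod|b|].$$
Introduce variables for the quotients and remainders of the congruences involved. We obtain a bounded number of sums of quadratic polynomials over the integer points of rational polytopes of fixed dimension. Each factor $i'$ or $j'$ can be replaced by one more variable ranging over that many values. The result follows since integer points in rational polytopes of fixed dimension can be counted in polynomial time [1]. ∎

A *band* is the bipartite graph on two copies of $\mathbb Z_\lambda$ whose edges $uu'$ are those with $u'-u$ in a given set of $W$ consecutive residues. Thus $W$ consecutive lanes meet a tile in a band.

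**Lemma 5.2.** *Let $\delta$ be an integer function on the vertices of a band, with $|\delta|\le26Z^5$ and equal totals on the two sides. Then the band has a subgraph with degrees $W/2+\delta$ that avoids any one prescribed edge, and it can be found in polynomial time.*

*Proof.* Let $P,P'$ be sets of vertices on the two sides. Let $\epsilon$ be the number of edges leaving $P\cup P'$, and put $k=\min(|P|+|P'|,\,2\lambda-|P|-|P'|)$. We first bound $\epsilon$ from below.

Let $N(r)$ count the vertices $u$ for which exactly one of $u,u+r$ lies in $P\cup P'$. For $0\le r\le W/2$ these two vertices have at least $W/2$ common neighbours, so $N(r)W/2\le4\epsilon$. By subadditivity, $N(r)\le32\lambda\epsilon/W^2$ for all $r$. The mean of $N(r)$ is at least $2|P|(\lambda-|P|)/\lambda\ge\min(|P|,\lambda-|P|)$. Also $W\big||P|-|P'|\big|\le\epsilon$. Hence $k\le65\lambda\epsilon/W^2$. As $W^2/\lambda=4\mu\geq4Z^7$, we get $\epsilon/2\ge(26Z^5+1)k$.

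Let $\epsilon_1$ be the number of edges from $P$ to the complement of $P'$. Then $W(|P|-|P'|)=2\epsilon_1-\epsilon$, and $\delta(P)-\delta(P')\le26Z^5k$. So the prescribed degree sum on $P$ exceeds that on $P'$ by at most $\epsilon_1-k$. This is the cut condition of the max-flow min-cut theorem. It holds with one edge to spare unless $k=0$, in which case the cut is empty. A maximum flow gives the subgraph. ∎

**Lemma 5.3.** *The flexible bundles of a thick face can be placed so that every position of the face is covered exactly $g$ times, their lanes in the other faces are covered once each, and the counts in Lemma 4.1(1) are respected. The tokens of any given bundle or pair of twins can be computed in polynomial time.*

*Proof.* Consider a flexible bundle and a tile $R\times S$ of its cell. If the third type is big, the two lanes of the bundle in the other faces associate with this tile one index $k$ of that type. If the third type is single, let $k$ be its only index. All requirements outside the face are met provided that $k$ receives one token in each row of $R$ and one in each column of $S$. So the bundle provides a *slot* in the tile, which may be filled with any perfect matching.

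Twins are matched, so the slot of the first twin in $R\times S$ and the slot of the second in $(R+\rho)\times(S+\kappa)$ have the same $k$. Together they form a *double slot*, which may be filled with any perfect matching between the $2\lambda$ rows and $2\lambda$ columns of the window $(R,S,\rho,\kappa)$. Each window has exactly $W$ double slots, and each cell contains $2QW$ bundles that are twins of this face.

Let $L(i,j)$ be the load of the cell containing $(i,j)$, and let $\eta$ be the indicator of the holes. Put
$$\phi(i,j)=(g\lambda-L(i,j))\,[u=u']-\eta(i,j),$$
where $[u=u']$ is $1$ if $u=u'$ and $0$ otherwise. The sum of $\phi$ over row $i$ is $g|b|$ minus the number of tokens of the face counted at $i$, which is zero by Lemma 4.1(1). The same holds for columns. By Lemmas 3.1(1) and 4.1(3), $|\phi|$ sums to at most $2Z^3+2$ on $\lambda$ consecutive positions. The holes form polynomially many runs, and $L$ has polynomial variation. So Lemma 5.1 applies.

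Divide lanes $0,\dots,4QW-1$ into $4Q$ bands. In each tile, give one band to each window containing the tile, by a fixed rule. In the band of $\omega$, use Lemma 5.2 to choose a subgraph that avoids the hole and has degrees $W/2$ plus the row and column sums of $\psi_\omega$ in that tile. Since $\psi_\omega$ has zero row and column sums, the four subgraphs of $\omega$ form a $W$-regular bipartite graph. Split it into $W$ perfect matchings by Lemma 2.1, and fill the double slots of $\omega$ in order.

No position is covered more than $g$ times so far. Fix a tile, and suppose its cell has load $L$ and $L_0$ rigid bundles. Consider a row or column of the tile containing $\eta_0\in\{0,1\}$ holes. The sum of $\phi$ over it is $g\lambda-L-\eta_0$, so the number of tokens it still lacks is
$$g\lambda-L_0-\eta_0-\big(2QW+g\lambda-L-\eta_0\big)=L-L_0-2QW .$$
This is exactly the number of remaining slots of the tile. By Lemma 2.1, the matrix of deficits splits into that many permutation matrices, listed with multiplicities. Assign them to the slots in order of family and bundle number.

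Every position is now covered exactly $g$ times. Filling a given slot requires only the $4Q$ windows through its tile and the rank of its bundle, so it takes polynomial time. ∎

## 6 Tables

We can now prove the results stated in the introduction.

**Theorem 1.3.** *For fixed $p,q$ and variable $t$, given any outline $y$, we can explicitly construct a table with outline $y$.*

*Proof.* Apply Lemmas 2.3 and 4.1. Place the flexible bundles of the thick faces by Lemma 5.3. Different faces do not interfere, since a bundle is flexible in at most one face and its lanes in the others are respected. Place each remaining complete bundle by $(*)$, or on its one lane if its block has a single type.

All tokens stay in their blocks, so the outline is $y$. A line whose two fixed indices are big has the right sum by Lemmas 4.1(2) and 5.3, the case $g_{ab}=0$ being trivial. A line with a fixed index of single type has the right sum by Lemma 4.1(1).

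To compute $x_{ijk}$, first count the occurrences of $(i,j,k)$ in the stored runs by Chinese remaindering. Any other token at $(i,j,k)$ comes from a complete bundle sent to the groups of $i,j,k$, or from a double slot of a window containing one of its three pairs. By Lemma 2.3(2) and (4), each family has at most $\lambda^3$ complete bundles in these groups. So there are polynomially many candidates, and we compute the tokens of each.

For a line with sum $g$, the runs meet it in at most $g$ tokens, which are found by solving congruences. If both fixed indices are big, the other candidates are the at most $g\lambda+2Z^3$ bundles of their cell, together with their twins, and the double slots of the windows through their position. If just one is big, the candidates are the complete bundles with these two types in its group, together with their twins. There are at most $g/\lambda$ such bundles. If neither is big, there are no other candidates.

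All choices are deterministic, so all answers describe the same table. ∎

**Theorem 1.1.** *For fixed $p,q$ and variable $t$, we can in polynomial time either assert that the triply huge table problem is infeasible, or explicitly construct an optimal table.*

*Proof.* Every table has an outline of the same cost. Use Proposition 1.2. If there is no outline, there is no table. Otherwise apply Theorem 1.3 to a cheapest outline. ∎

When all line-sums are $1$, the three kinds of line query are multiplication and the two divisions in a quasigroup. We obtain an explicit form of Hilton's theorem, and of its standard application to Fuchs' problem on disjoint subsquares, see [6].

**Corollary 6.1.** *Fix $r$.*

1. *Every outline of order $n$ with all line-sums $1$ and at most $r$ types in each direction comes from a quasigroup whose multiplication and divisions are computable from the outline in time polynomial in $\log n$.*
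2. *Given $n=n_1+\dots+n_r$ in binary, we can decide in polynomial time whether some quasigroup of order $n$ has disjoint subquasigroups of orders $n_1,\dots,n_r$. If so, we can compute the three operations of one such quasigroup in time polynomial in $\log n$.*

*Proof.* Part 1 is a case of Theorem 1.3. For part 2, use the multiplicities $n_a$ in all three directions and maximize $\sum_a y_{aaa}$ by Theorem 1.1. We have $y_{aaa}\le n_a^2$, with equality exactly when the indices of type $a$ form a subquasigroup. ∎

The degree of our polynomial grows with $p+q$, through the choice of $A$ in Lemma 2.3 and the chains in Lemma 4.1. For variable $p,q$ it is NP-hard to find an outline, but this says nothing about constructing a table from a given one.

**Open problem.** Does Theorem 1.3 hold when $p,q,t$ are all variable?
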